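\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\mean}[1]{\langle #1\rangle}
\renewcommand\Re{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}

\title{Fast global computation of the spectral value set abscissa and radius for systems with small separators, and its limits}
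\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criss-cross algorithms compute the spectral value set abscissa and radius globally, but they need dense eigenvalue decompositions; their scalable alternatives give only local answers. We show that a global guarantee is compatible with large, sparse, nonnormal systems. For a system with $N$ states, inputs and outputs in total, given with a balanced nested dissection whose separators have size at most $w$, we compute either quantity deterministically, from above and with backward error $\delta$, in $\Ot(Nw^{\beta-1})$ bit operations. Here $\beta$ is $3$ or any exponent above that of matrix multiplication. The hidden factor is polylogarithmic in $N$, in $1/\delta$, and in a bound on the scaling and well-posedness of the data. The cost is thus nearly linear for banded systems with few inputs and outputs. Under a resolvent bound, the same holds for forward errors and for the $\mathcal H_\infty$ norm. We also give conditional lower bounds, valid even for triangular systems with one input and one output. For $c\ge1$, a cost of $\Ot(Nw^c)$ would detect triangles in $v$-vertex graphs in time $\Ot(v^{1+c})$, and a cost of $\Ot(N^c)$ on two-dimensional grids would detect $4$-cliques in time $\Ot(v^{2c})$.
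\end{abstract}

\section{Introduction}
\label{sec:intro}

Let a linear system with inputs and outputs be given by
\begin{equation}
\label{eq:lti}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
or by its discrete-time counterpart, with $A,E\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$, $D\in\C^{p\times m}$, and $E$ invertible. Closing the loop with an uncertain gain $u=\Delta y$ replaces $A$ by
\[
M(\Delta)\coloneqq A+B\Delta(I-D\Delta)^{-1}C.
\]
The eigenvalues of $(M(\Delta),E)$ that can be reached with $\|\Delta\|\le\eps$ form the \emph{$\eps$-spectral value set} \cite{HP05}. Its largest real part and largest modulus, the \emph{abscissa} and the \emph{radius}, measure robust stability in continuous and discrete time. For $B=C=E=I$ and $D=0$, they are the pseudospectral abscissa and radius of $A$.

There are two families of methods for these nonconvex problems. The first descends from the level set techniques of \cite{Bye88,BB90}. It includes the criss-cross algorithms for pseudospectra \cite{BLO03,MO05}, which Benner and Mitchell extended to spectral value sets \cite{BM19}. These methods converge globally, at $\bigO(n^3)$ work per iteration. The second family uses rank-one updates or subspace projections \cite{GO11,GGO13,KV14,ABM17}. It exploits sparsity, but it cannot exclude the existence of a better point elsewhere.

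The improvement made in \cite{BM19} isolates the difference between the two families. There, the horizontal and radial searches are carried out with cheap evaluations of the transfer function. The vertical and circular searches, on which the global guarantee rests, still use all eigenvalues of a pencil of order $2n$. The authors note that no alternative is known, and that their savings are confined to constant factors. This leaves the question of what the global guarantee really costs when the transfer function is cheap to evaluate.

Several earlier results bear on this question. Dense eigenvalue problems can be solved in nearly matrix multiplication time \cite{BGKS23}, and certified values of the $\mathcal L_\infty$ norm can be obtained symbolically \cite{QRY26}. Level set computations simplify when $A$ has low rank \cite{KCC26}. Divide-and-conquer eigensolvers reach nearly linear cost for \emph{Hermitian} banded matrices \cite{GE95,OX21}. Closest to our approach, Bini, Massei and Robol accelerate cyclic reduction by compressing off-diagonal blocks \cite{BMR17}, with rank bounds that depend on the location of eigenvalues and the conditioning of eigenvectors. We know of no published method that computes the spectral value set abscissa globally in nearly linear time, even for tridiagonal $A$ and $m=p=1$.

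In this work, we answer the question in terms of the size $w$ of the separators in a given balanced nested dissection of the system. Let $N=n+m+p$, and let $\Ot$ suppress factors polylogarithmic in the dimension, the accuracy and the scaling of the data. First, we compute the abscissa and radius, with a small backward error in $A$, in $\Ot(Nw^2)$ bit operations. With matrix multiplication of exponent $\beta$, the cost is $\Ot(Nw^{\beta-1})$. For a banded system with few inputs and outputs, this is the cost of polylogarithmically many band factorizations, that is, of polylogarithmically many evaluations of the transfer function. Nothing is assumed about normality, eigenvalue gaps, minimality or simplicity of singular values.

Second, we show that the dependence on $w$ reflects a real obstruction. Lowering its exponent below $\omega-1$, where $\omega$ is the exponent of matrix multiplication, would improve on the classical bound for detecting triangles in graphs. On two-dimensional grids, a global method costing only a few sparse factorizations would detect $4$-cliques as quickly as triangles. Both statements hold for systems whose eigenvalues are known and whose transfer function can be evaluated in one pass through the data.

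Our algorithm turns a vertical or circular search into a definiteness test for a sparse Hermitian pencil on the unit circle. It then moves up the dissection tree, replacing each substructure by reduced models that are valid on arcs of frequencies. Projection on a dissection tree is the idea of multilevel substructuring \cite{BL04}, and trading spatial size against frequency range is familiar from butterfly algorithms \cite{MB96}. The key estimate here is that a substructure with $s$ unknowns needs only $\Ot(1+s/w)$ arcs, each with a model of order $\Ot(w)$, wherever its poles lie. These are complexity results: the logarithmic factors are large, the working precision is polylogarithmic rather than fixed, and we report no implementation.

Definitions and the two main theorems are in \S\ref{sec:svs}. Dense and sparse Hermitian pencils are treated in \S\ref{sec:dense} and \S\ref{sec:sparse}. The abscissa and radius algorithms follow in \S\ref{sec:alg}, the lower bounds in \S\ref{sec:lower}, and final remarks in \S\ref{sec:end}. Three technical proofs are deferred to Appendix~\ref{apdx}.

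\section{Spectral value sets and sparse systems}
\label{sec:svs}

All norms are Euclidean or spectral. For a Hermitian matrix $H$ and a real number $\mu$, we abbreviate $H\succeq\mu I$ to $H\succeq\mu$.

\subsection{The abscissa and radius}

\begin{defi}
For $\eps\ge0$ with $\eps\|D\|<1$, let $\sigma_\eps(A)$ be the union of the spectra $\sigma(M(\Delta),E)$ over all $\Delta\in\C^{m\times p}$ with $\|\Delta\|\le\eps$. Set
\[
\alpha_\eps(A)\coloneqq\max\{\Re z:z\in\sigma_\eps(A)\},\qquad
\rho_\eps(A)\coloneqq\max\{|z|:z\in\sigma_\eps(A)\}.
\]
We write $f_\eps$ for either $\alpha_\eps$ or $\rho_\eps$.
\end{defi}

We omit $B,C,D,E$ from the notation because only $A$ will be perturbed. The function $f_\eps$ is continuous in $A$. In terms of the transfer function $G(z)=C(zE-A)^{-1}B+D$, we have \cite[\S2]{BM19}
\begin{equation}
\label{eq:svs}
\sigma_\eps(A)=\sigma(A,E)\cup\{z\notin\sigma(A,E):\eps\|G(z)\|\ge1\}.
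\end{equation}

\begin{assumption}
\label{ass}
The matrix $E$ is invertible, $\eps\|D\|<1$, and a number $\kappa\ge2$ is known that bounds $\eps$, $(1-\eps\|D\|)^{-1}$, and the norms of $A$, $B$, $C$, $D$, $E$ and $E^{-1}$.
\end{assumption}

It follows that $\|M(\Delta)\|\le2\kappa^4$ for $\|\Delta\|\le\eps$, and that $|z|\le2\kappa^5$ on $\sigma_\eps(A)$.

\subsection{Dissections}

\begin{defi}
A \emph{dissection} of $\{1,\dots,N\}$ of \emph{width} $w\le N$ is a partition into sets $\cS_t$ of size at most $w$, indexed by the nodes of a rooted tree. Each node has at most two children, and the tree has $\ell=\bigO(\log N)$ levels. A matrix \emph{conforms} to the dissection if its $(\cS_s,\cS_t)$ block is zero unless $s=t$ or one of $s,t$ is an ancestor of the other. The system \eqref{eq:lti} conforms if the following matrices of order $N=n+m+p$ do:
\[
\begin{bmatrix}A&B&0\\0&0&0\\C&D&0\end{bmatrix},\qquad
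\begin{bmatrix}E&0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
\end{defi}

If $A$ and $E$ have bandwidth $k$, we can take $w=\max\{k,m+p\}$ for arbitrary $B,C,D$: put the inputs and outputs at the root, and then repeatedly remove $k$ consecutive states from the middle. For pseudospectra, placing the $i$th input and output with the $i$th state triples the width needed for $A$ alone. Standard separator theorems give $w=k+1$ for treewidth $k$, and $w=\bigO(\sqrt N)$ for planar graphs and two-dimensional grids; see \cite{LRT79} for nested dissection in general.

Let $\cI_t$ be the union of the sets $\cS_s$ in the subtree rooted at $t$, and let $\cB_t$ be their union over the strict ancestors of $t$. The rows $\cI_t$ of a conforming matrix vanish outside the columns $\cI_t\cup\cB_t$. We collapse every subtree with $|\cI_t|\le w$ into a leaf. Each level then has at most $N/w$ internal nodes, so
\begin{equation}
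\label{eq:tree}
\#\{\text{nodes}\}\le3N\ell/w,\qquad \sum_t|\cI_t|\le N\ell,\qquad |\cS_t|+|\cB_t|\le\bar w\coloneqq w\ell .
\end{equation}

\subsection{The main results}

Costs are counted in bit operations. Matrices are given by their nonzero entries, of which an algorithm reads as many binary digits as it needs. To compute an object \emph{to $b$ bits} is to approximate it within $2^{-b}$ in norm. We fix $\beta\in(2,3]$ such that matrices of order $R$ with $b$-bit entries can be multiplied at cost $R^\beta(b+\log R)^{\bigO(1)}$. The classical algorithm has $\beta=3$, and any $\beta>\omega$ is admissible. The notation $\Ot$ hides a polynomial in $b$ and in the logarithms of the dimension, the norm bounds and the reciprocal tolerances.

\begin{theo}
\label{thm:main}
Let the system \eqref{eq:lti} satisfy Assumption~\ref{ass} and conform to a given dissection of width $w$, and let $0<\delta<1/2$. For $f_\eps=\alpha_\eps$ and for $f_\eps=\rho_\eps$, a deterministic algorithm computes a number $\eta$ such that
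\begin{equation}
\label{eq:goal}
f_\eps(A)\le\eta=f_\eps(A+\Delta_A)\quad\text{for some }\Delta_A\in\C^{n\times n}\text{ with }\|\Delta_A\|\le\delta,
\end{equation}
using $Nw^{\beta-1}\log^{\bigO(1)}(N\kappa/\delta)$ bit operations.
\end{theo}

The perturbation $\Delta_A$ need not be sparse or real. Forward errors are treated in Corollary~\ref{cor:forward}.

\begin{theo}
\label{thm:lower}
Given a graph on $v$ vertices, one can construct the systems below, in time nearly linear in their size and that of the adjacency matrix. Each has $m=p=1$, $E=I$, $D=0$, $\eps=1$ and triangular $A$, and comes with parameters $\kappa,\delta^{-1}\le v^{\bigO(1)}$.
\begin{enumerate}[(a)]
\item For any integer $1\le w\le v$, there is a system of order $n=\bigO(v^3/w^2)$, with $A$ block diagonal and blocks of order $\bigO(w)$, for which any $\eta$ satisfying \eqref{eq:goal} decides whether the graph has a triangle.
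\item There is a system of order $n=\bigO(v^2)$ for which any such $\eta$ decides whether the graph has a $4$-clique. Its states lie on a square grid of side $\bigO(v)$, at most three per point, and are coupled only at equal or adjacent points.
\end{enumerate}
Both statements hold for the abscissa and for the radius.
\end{theo}

\section{Dense Hermitian pencils}
\label{sec:dense}

Let $\T$ be the unit circle, with points $\zeta=e^{\ii\theta}$, and let $\mean{\cdot}$ denote the average over $\T$. By a \emph{pencil} we mean a function
\[
H(\zeta)=H_0+\zeta H_1+\bar\zeta H_1^*,\qquad H_0=H_0^*.
\]
Inequalities for pencils are meant on all of $\T$ unless an arc is named. If $\|H\|\le1$, then $\|dH/d\theta\|\le1$, because $dH/d\theta=(H(\ii\zeta)-H(-\ii\zeta))/2$. We state the results of this section for norms at most one, and apply them to other bounded data by scaling.

We begin with constant matrices. The following lemma is proved in Appendix~\ref{apdx:matrix}.

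\begin{lemm}
\label{lem:matrix}
Let $W$ be Hermitian of order $R$ with $\|W\|\le1$, and let $0<\gamma<1/2$. At cost $\Ot(R^\beta)$, one can deterministically:
\begin{enumerate}[(a)]
\item run a test that accepts if $W\succeq\gamma$, and only if $W\succeq\gamma/2$;
\item compute $W^{-1}$ and $\log\det W$ to $b$ bits, provided that $W\succeq\gamma$;
\item compute to $b$ bits an isometry whose range is spanned by the eigenvectors of $W$ with eigenvalues above some threshold in $(\gamma/2,\gamma)$.
\end{enumerate}
\end{lemm}

\subsection{Pencils on the whole circle}

The next lemma is a finite precision statement of the functional form of cyclic reduction; see \cite{BMe09,BMR17}.

\begin{lemm}
\label{lem:circle}
Let $Z$ be a pencil of order $R$ with $\|Z\|\le1$, and let $0<\gamma<1/2$. At cost $\Ot(R^\beta)$, one can run a test that accepts if $Z\succeq\gamma$, and only if $Z\succ-\gamma$. If $Z\succeq\gamma$, one can also compute $\mean{Z^{-1}}$ and $\mean{\log\det Z}$ to $b$ bits at this cost.
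\end{lemm}

\begin{proof}
Write $Z(\pm\zeta)=Z_0\pm F(\zeta)$. If $Z_0\succ0$, then $Z^\sharp(\zeta^2)\coloneqq Z_0-F(\zeta)Z_0^{-1}F(\zeta)$ is again a pencil. Congruence by $Z_0^{-1/2}$ shows that $Z^\sharp(\zeta^2)\succ0$ if and only if both $Z(\pm\zeta)\succ0$. In that case
\begin{equation}
\label{eq:cr}
2Z^\sharp(\zeta^2)^{-1}=Z(\zeta)^{-1}+Z(-\zeta)^{-1},\qquad
\det Z(\zeta)\det Z(-\zeta)=\det Z_0\det Z^\sharp(\zeta^2).
\end{equation}
Perform $k=\lceil b+\log_2(10R/\gamma^2)\rceil$ such steps. Reject if a computed coefficient has an entry of modulus above $2$. Reject also if a constant coefficient, or the value of the last pencil at $\zeta=1$, fails the test of Lemma~\ref{lem:matrix}(a). Until a rejection occurs, each step magnifies errors by at most $(R/\gamma)^{\bigO(1)}$, so $\Ot(1)$ bits suffice to follow the exact iterates.

If all tests pass, then $Z\succ0$ at the $2^k$th roots of unity, and so $Z\succ-\pi2^{-k}\ge-\gamma$. If $Z\succeq\gamma$, then \eqref{eq:cr} keeps every iterate between $\gamma$ and $1$, and all tests pass. The identities \eqref{eq:cr} then give the averages of $Z^{-1}$ and $\log\det Z$ over these roots of unity. The two functions have Lipschitz constants at most $\gamma^{-2}$ and $R/\gamma$, so these averages are within $2^{-b-1}$ of the averages over $\T$.
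\end{proof}

\subsection{Pencils on an arc}

A \emph{dyadic arc} is a closed arc obtained from the upper or lower half of $\T$ by zero or more bisections. We write $|J|$ for the length of an arc $J$.

\begin{defi}
A subspace $\cY$ \emph{$\tau$-captures} a matrix function $X$ on $J$ if $\|X(\zeta)^*v\|\le\tau\|v\|$ for all $v\perp\cY$ and $\zeta\in J$. Equivalently, $\operatorname{dist}(X(\zeta)u,\cY)\le\tau\|u\|$ for all $u$ and all $\zeta\in J$.
\end{defi}

\begin{lemm}
\label{lem:arc}
Let $K$ be a pencil of order $R$ with $\|K\|\le1$, let $J$ be a dyadic arc, and let $0<\mu,\tau<1/2$. Each of the following costs $\Ot(R^\beta)$.
\begin{enumerate}[(a)]
\item A test that accepts if $K\succeq\mu$ on $J$, and only if $K\succeq\mu/2$ on $J$.
\item If $K\succeq\mu/2$ on $J$, the computation of $\int_J\log\det K\,d\theta$ to $b$ bits.
\item If $K\succeq\mu/2$ on $J$ and $K$ is partitioned into $2\times2$ blocks, the computation to $b$ bits of an isometry $V$ whose range $\tau$-captures $X=-K_{11}^{-1}K_{12}$ on $J$. The number of columns of $V$ is at most the dimension of any subspace that $\mu\tau/(100R)$-captures $X$ on $J$.
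\end{enumerate}
In (c), the precision to which $K$ is read does not depend on $b$.
\end{lemm}

\begin{proof}
Let $c$ be the midpoint of $J$ and let $a=\tan(|J|/4)\le1$. Then $\zeta(y)=c(1+\ii ay)/(1-\ii ay)$ maps $[-1,1]$ onto $J$, and
\[
Q(y)\coloneqq(1+a^2y^2)K(\zeta(y))=Q_0+yQ_1+y^2Q_2
\]
has Hermitian coefficients. Define a pencil on the whole circle by
\begin{equation}
\label{eq:unfold}
Z(e^{\ii\psi})\coloneqq
\begin{bmatrix}
Q_0+\frac{1+\cos\psi}2Q_2&\frac{1+e^{\ii\psi}}2Q_1\\[2pt]
\frac{1+e^{-\ii\psi}}2Q_1&Q_0+\frac{1+\cos\psi}2Q_2
\end{bmatrix}.
\end{equation}
With $y=\cos(\psi/2)$, its off-diagonal blocks are $e^{\pm\ii\psi/2}yQ_1$. Hence $Z$ is unitarily similar to $Q(y)\oplus Q(-y)$, and the leading block of $Z^{-1}$ is $(Q(y)^{-1}+Q(-y)^{-1})/2$.

For (a), form \eqref{eq:unfold} from $K-\frac34\mu I$ and apply Lemma~\ref{lem:circle} with $\gamma=\mu/4$. Part (b) is proved in Appendix~\ref{apdx:integral}.

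For (c), note that $\mu/2\preceq Q\preceq2$ on $[-1,1]$. The Schur complement $\Sigma$ of $Q_{11}$ in $Q$ obeys the same bounds, and
\[
(Q^{-1})_{11}-(Q_{11})^{-1}=X\Sigma^{-1}X^*.
\]
Let $W$ be the average of this matrix over $\phi\in[0,2\pi]$, with $y=\cos\phi$. It is obtained from two applications of \eqref{eq:unfold} and Lemma~\ref{lem:circle}. For a unit vector $v$, the function $g(\phi)=v^*X\Sigma^{-1}X^*v$ has average $v^*Wv$ and satisfies
\begin{equation}
\label{eq:g}
\tfrac12\|X^*v\|^2\le g\le\tfrac2\mu\|X^*v\|^2 .
\end{equation}

We next bound the maximum of $g$ by its average. The function $Q(\cos\phi)$ is a trigonometric polynomial of degree two. By Bernstein's inequality and Taylor expansion, replacing $\phi$ by $\phi+\ii s$ changes it by at most $2(e^{2|s|}-1)$, which is less than $\mu/2$ for $|s|\le\mu/10$. Thus $Q$ and $Q_{11}$ are invertible in that strip. Since $g$ is rational of degree at most $4R$ in $y$, as a function of $\xi=e^{\ii\phi}$ it has at most $4R$ poles $\xi_j$ on either side of $\T$. All of them satisfy $|\log|\xi_j||>\mu/10$.

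The Borwein--Erd\'elyi inequality \cite{BE96} states that a rational function with poles $\xi_j\notin\T$, listed with multiplicity, satisfies
\[
|g'(\xi)|\le\max\bigg\{\sum_{|\xi_j|<1}\frac{1-|\xi_j|^2}{|\xi_j-\xi|^2},\ \sum_{|\xi_j|>1}\frac{|\xi_j|^2-1}{|\xi_j-\xi|^2}\bigg\}\max_\T|g|,\qquad\xi\in\T,
\]
where a pole at infinity contributes $1$. Here each term is at most $\coth(\mu/20)\le21/\mu$, so $|g'|\le(84R/\mu)\max g$. Integrating near a maximizer gives $\max g\le2\pi(84R/\mu)v^*Wv$. Therefore
\begin{equation}
\label{eq:nik}
\max_J\|X^*v\|^2\le(1056R/\mu)\,v^*Wv .
\end{equation}

Set $\gamma=\mu\tau^2/(1200R)$, compute a Hermitian $\widetilde W$ with $\|\widetilde W-W\|\le\gamma/10$, and let $V$ be given by Lemma~\ref{lem:matrix}(c) for $\widetilde W$. If $v\perp\ran V$, then $v^*Wv\le1.1\gamma$, and \eqref{eq:nik} gives $\|X^*v\|\le\tau$ on $J$. Now suppose that $\cY$ captures $X$ with tolerance $\mu\tau/(100R)$. For $v\perp\cY$, \eqref{eq:g} gives $v^*\widetilde Wv\le0.24\gamma+0.1\gamma<\gamma/2$. By the minimax principle, $V$ has at most $\dim\cY$ columns.
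\end{proof}

\section{Sparse Hermitian pencils}
\label{sec:sparse}

\subsection{Few arcs need a large reduced model}

The poles of a nonnormal system do not directly tell us how many degrees of freedom are active on an arc, since distant poles may also contribute. We therefore count the eigenvalues of an auxiliary unitary operator instead. The construction is in the spirit of Clark's unitary perturbations of the shift \cite{Cla72}, and the resulting decay is akin to displacement rank bounds \cite{BT17}. The operator is used only in the analysis.

\begin{lemm}
\label{lem:rank}
Let $H$ be a pencil with $\mu\preceq H\preceq1$, and let $0<\mu,\tau<1/2$. For disjoint index sets $\cI,\cB$ with $|\cB|\le\bar w$, set $X=-H_{\cI\cI}^{-1}H_{\cI\cB}$ and
\begin{equation}
\label{eq:dq}
d=\lceil3\log_2(4/(\tau\mu))\rceil,\qquad q=(3d+1)\bar w .
\end{equation}
Then on every dyadic arc, with at most $4|\cI|d/\bar w$ exceptions, $X$ is $\tau$-captured by a subspace of dimension at most $q$.
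\end{lemm}

\begin{proof}
We may assume that $H$ is indexed by $\cI\cup\cB$. Let $\widehat X=\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$. Then $\widehat X^*H\widehat X$ is a Schur complement of $H$, so it is at most $1$. This fact and differentiation of $H_{\cI\cI}X+H_{\cI\cB}=0$ give
\begin{equation}
\label{eq:X}
\|\widehat X\|\le\mu^{-1/2},\qquad\|dX/d\theta\|\le\mu^{-2}.
\end{equation}
If $|J|<\tau\mu^2$, the range of $X$ at the midpoint of $J$ is therefore a suitable subspace. At most $d$ dyadic lengths remain to be considered.

Define a subspace of $L^2(\T;\C^{\cB})$, of dimension at most $2|\cI|$, by
\[
\cK\coloneqq\{H_{\cB\cI}H_{\cI\cI}^{-1}(v_0+\bar\zeta v_1):v_0,v_1\in\C^{\cI}\}.
\]
It contains $X^*v$ for every constant vector $v$. We claim that it is almost invariant under multiplication by $\zeta$. Each element of $\cK+\zeta\cK$ is $H_{\cB\cI}H_{\cI\cI}^{-1}h$ for some $h=\bar\zeta h_{-1}+h_0+\zeta h_1$. With $u=H_{\cI\cI}(1)^{-1}h(1)$, the function $h-H_{\cI\cI}u$ vanishes at $\zeta=1$, so it has the form $(1-\zeta)(v_0+\bar\zeta v_1)$. Hence
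\[
\cK+\zeta\cK\subset(1-\zeta)\cK+\{H_{\cB\cI}(\zeta)u:u\in\C^{\cI}\}.
\]
An element of the last space is determined by three coefficients in $\C^{\cB}$. Thus $\dim(\cK+\zeta\cK)\le\dim\cK+3\bar w$, and $\cK'\coloneqq\{g\in\cK:\zeta g\in\cK\}$ has codimension at most $3\bar w$ in $\cK$. Multiplication by $\zeta$ maps $\cK'$ isometrically into $\cK$. Extend it to a unitary operator $\mathcal U$ on $\cK$.

Let $J$ be a dyadic arc with midpoint $c$ and $|J|\ge\tau\mu^2$. Let $k_J$ count the eigenvalues of $\mathcal U$ in the open concentric arc of length $2|J|$. On the span $\mathcal F$ of the other eigenvectors, set $\mathcal R=(\mathcal U-cI)^{-1}$. For $\zeta\in J$,
\[
|\zeta-c|\,\|\mathcal R\|\le\frac{\sin(|J|/4)}{\sin(|J|/2)}\le2^{-1/2}.
\]
Consider the vectors $v$ for which $g=X^*v$ lies in $\mathcal F$ and $\mathcal Rg,\dots,\mathcal R^dg$ all lie in $\cK'$. These are at most $k_J+3\bar wd$ linear conditions. The vectors therefore form the orthogonal complement of a subspace $\cY$ with $\dim\cY\le k_J+3\bar wd$.

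For such a unit vector $v$ and $1\le j\le d$, we have $\mathcal R^{j-1}g=(\mathcal U-cI)\mathcal R^jg=(\zeta-c)\mathcal R^jg$. Hence $g=(\zeta-c)^d\mathcal R^dg$, and
\[
\int_J\|g\|^2d\theta\le2^{-d}\int_\T\|g\|^2d\theta\le2^{-d}\,\frac{2\pi}\mu<\frac{\tau^3\mu^2}8 .
\]
If $\|g\|$ exceeded $\tau$ somewhere on $J$, then by \eqref{eq:X} it would exceed $\tau/2$ on a subarc of length $\tau\mu^2/2$, contradicting this bound. So $\cY$ $\tau$-captures $X$ on $J$.

An arc can thus be exceptional only if $k_J>\bar w$. The doubled arcs of one length cover each point at most twice, so their numbers $k_J$ sum to at most $4|\cI|$. Summing over the lengths completes the proof.
\end{proof}

\subsection{The sweep through the dissection}

Let $H$ be a conforming pencil of order $N$ with $\|H\|\le1$, and let $0<\mu<1/2$. Give the root the level $j=\ell$, and give each child the level of its parent minus one. Set
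\[
\tau_j\coloneqq\frac{\mu}{4N\ell}\Big(\frac{\mu^2}{500N}\Big)^{\ell-j},\qquad0\le j\le\ell,
\]
and define $d,q$ by \eqref{eq:dq} with $\tau=\tau_0$. Then $d=\Ot(1)$ and $q=\Ot(w)$.

Each node $t$ will receive a partition of $\T$ into dyadic arcs. To each arc belongs a constant isometry $V_t$ into $\C^{\cI_t}$ with at most $q$ columns. This isometry is never formed. We store only the coefficients of the small pencil $(V_t\oplus I)^*H_t(V_t\oplus I)$, where $H_t$ is the principal subpencil on $\cI_t\cup\cB_t$.

Suppose that the children $c_1,c_2$ of $t$ have been treated, and that $J$ lies within one arc of each of their partitions. Using the isometries of these arcs, and omitting absent children, define
\begin{equation}
\label{eq:K}
U\coloneqq V_{c_1}\oplus V_{c_2}\oplus I_{\cS_t},\qquad K\coloneqq(U\oplus I)^*H_t(U\oplus I).
\end{equation}
The two children are not coupled, and $\cB_{c_i}=\cS_t\cup\cB_t$. So $K$ is assembled directly from the stored pencils, or from $H$ at a leaf. Its order is at most $\min\{N,2q+\bar w\}$. Let $K_{11}$ be the block belonging to $U$, and let $K_{00}$ be the leading part of $K_{11}$ that belongs to $V_{c_1}\oplus V_{c_2}$. Algorithm~\ref{alg:sweep} gives the full procedure.

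\begin{algorithm}[t]
\caption{\texttt{sweep}$(H,\mu)$}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $L\coloneqq0$
\FOR{each node $t$, children before parents}
\STATE queue the arcs of the common refinement of the children's partitions (the two half circles if $t$ is a leaf)
\WHILE{the queue is not empty}
\STATE remove an arc $J$ and assemble $K$ by \eqref{eq:K}
\STATE \textbf{reject} if $K$ fails the test of Lemma~\ref{lem:arc}(a) on $J$
\STATE compute $V$ by Lemma~\ref{lem:arc}(c) with $\tau=\tau_j$, where $j$ is the level of $t$
\IF{$V$ has more than $q$ columns}
\STATE split $J$ and queue its halves; \textbf{reject} if the total number of splits exceeds $4Nd/w$
\ELSE
\STATE add $J$ to the partition of $t$ and store $(V\oplus I)^*K(V\oplus I)$ \COMMENT{so $V_t=UV$}
\STATE $L\coloneqq L+\frac1{2\pi}\int_J(\log\det K_{11}-\log\det K_{00})\,d\theta$
\ENDIF
\ENDWHILE
\ENDFOR
\STATE \textbf{accept} and return $L$
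\end{algorithmic}
\end{algorithm}

\subsection{Correctness and cost}

\begin{theo}
\label{thm:sweep}
Let $H$ be a pencil of order $N$ that conforms to a dissection of width $w$, with $\|H\|\le1$, and let $0<\mu<1/2$. Algorithm~\ref{alg:sweep} costs $\Ot(Nw^{\beta-1})$ and has the following properties.
\begin{enumerate}[(a)]
\item If it accepts, then $H\succ-\mu$.
\item If $H\succeq\mu$, then it accepts and $|L-\mean{\log\det H}|\le\mu$.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{Cost.} Each split creates one new endpoint. A node whose subtree contains $k$ splits therefore examines at most $2+2k$ arcs. Every split lies in at most $\ell$ subtrees. By \eqref{eq:tree} and the limit on splits, the number of pairs $(t,J)$ examined is $\bigO(N\ell d/w)$. Each costs $\Ot(w^\beta)$ by Lemma~\ref{lem:arc}.

In the rest of the proof, $V$ denotes the exact isometry of Lemma~\ref{lem:arc}(c), and all pencils are exact compressions of $H$. The routines need these pencils to some number $b_0=\Ot(1)$ of bits, chosen so that the errors in the integrals sum to at most $\mu/2$. This number does not depend on how accurately we compute the isometries. Forming a compression loses $\bigO(\log N)$ bits, so it suffices to compute and store everything to $b_0+\bigO(\ell\log N)$ bits.

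\emph{Proof of (a).} Fix $\zeta$. Choose an arc of the root that contains it, and then, for each child, the arc that contains the arc of its parent. At node $t$, evaluate at $\zeta$ the matrices
\[
\Omega_t=K_{21}K_{11}^{-1}K_{12},\qquad
\Omega_t'=K_{21}V(V^*K_{11}V)^{-1}V^*K_{12},\qquad
\Gamma_t=\Omega_t-\Omega_t' .
\]
With $\widetilde X=-K_{11}^{-1}K_{12}$, completing the square gives
\[
u^*\Gamma_tu=\min_{v\in\ran V}(v-\widetilde Xu)^*K_{11}(v-\widetilde Xu).
\]
Thus $0\preceq\Gamma_t\preceq\tau_\ell^2$. Regard these matrices as having order $N$ and support in $\cB_t\times\cB_t$. By \eqref{eq:tree}, the sum $\Gamma=\sum_t\Gamma_t$ satisfies
\begin{equation}
\label{eq:Gamma}
0\preceq\Gamma\preceq\mu^2/(4N).
\end{equation}
Let $P_t\succ0$ be the Schur complement of $K_{00}$ in $K_{11}$. We claim that the $P_t$ are the pivots of exact block Gaussian elimination on $H+\Gamma$. More precisely, eliminating the subtree of $t$ uses these pivots and leaves, on the remaining indices, $H-\Omega_t'$ plus the $\Gamma_s$ with $s$ outside the subtree.

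Assume this for the children of $t$, whose subtrees are uncoupled. Eliminating them leaves $H-\sum_i\Omega_{c_i}'$, plus $\Gamma_t$ and the $\Gamma_s$ outside the subtree. These last terms vanish in the rows and columns $\cS_t$. On $\cS_t\cup\cB_t$, the matrix $H-\sum_i\Omega'_{c_i}$ is the Schur complement of $K_{00}$ in $K$. The next pivot is therefore $P_t$. By the quotient formula for Schur complements, eliminating it leaves $H-\Omega_t+\Gamma_t=H-\Omega_t'$ plus the outside terms. This proves the claim.

It follows that $H+\Gamma\succ0$, which with \eqref{eq:Gamma} gives (a). It also follows that
\begin{equation}
\label{eq:logdet}
\log\det(H+\Gamma)=\sum_t(\log\det K_{11}-\log\det K_{00}).
\end{equation}

\emph{Proof of (b).} If $H\succeq\mu$, every compression $K$ satisfies $K\succeq\mu$ and passes its test. We must show that the limit on splits is respected. Let $X_t=-H_{\cI_t\cI_t}^{-1}H_{\cI_t\cB_t}$. We prove by induction that, at a node $t$ of level $j$:
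\begin{enumerate}[(i)]
\item $\ran V_t$ captures $X_t$ on its arc with tolerance $2\tau_j$;
\item only arcs that are exceptional for $X_t$ in Lemma~\ref{lem:rank}, with $\tau=\tau_0$, are split.
\end{enumerate}
Let $u$ be a unit vector and let $x=(X_tu,u)$, so that $\|x\|\le\mu^{-1/2}$ by \eqref{eq:X}. For each child $c$ we have $x_{\cI_c}=X_cx_{\cB_c}$. By induction, the distance from $X_tu$ to $\ran U$ is at most $2\sqrt2\,\tau_{j-1}\mu^{-1/2}$. The vector $U\widetilde Xu$ is the best approximation to $X_tu$ from $\ran U$ in the norm defined by $H_{\cI_t\cI_t}$. Since $\mu\preceq H\preceq1$, we obtain
\begin{equation}
\label{eq:cea}
\|U\widetilde X-X_t\|\le3\tau_{j-1}/\mu\le\tau_j\quad\text{on }J.
\end{equation}
At a leaf the left side is zero. As $\ran V$ $\tau_j$-captures $\widetilde X$, statement (i) follows.

If $J$ is not exceptional, some $\cY$ of dimension at most $q$ $\tau_0$-captures $X_t$. By \eqref{eq:cea}, $U^*\cY$ captures $\widetilde X$ with tolerance
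\[
\tau_0+3\tau_{j-1}/\mu\le5\tau_{j-1}/\mu=\mu\tau_j/(100N).
\]
By Lemma~\ref{lem:arc}(c), $V$ has at most $q$ columns, which proves (ii).

The number of splits is thus at most $\sum_t4|\cI_t|d/\bar w\le4Nd/w$, and the algorithm accepts. Finally, \eqref{eq:Gamma} gives $0\le\log\det(H+\Gamma)-\log\det H\le N\|\Gamma\|/\mu\le\mu/4$. Averaging \eqref{eq:logdet} proves the bound on $L$.
\end{proof}

The pencils that we need contain a term $F^*F$, which may be dense even when $F$ conforms. Splitting the rows of $F$ along the tree, as in matrix stretching \cite{Grc90}, removes this difficulty. The details are in Appendix~\ref{apdx:stretch}.

\begin{coro}
\label{cor:stretch}
Let the pencil $P$ and the function $F(\zeta)=F_0+\zeta F_1$ have order $N$, conform to a dissection of width $w$, and have coefficients of norm at most $\Lambda$. For $H=P+F^*F$, there is an algorithm with properties (a) and (b) of Theorem~\ref{thm:sweep}. It costs $\Ot(Nw^{\beta-1})$, with polylogarithmic dependence on $\Lambda$.
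\end{coro}

\section{The abscissa and radius algorithms}
\label{sec:alg}

\subsection{Vertical and circular searches}

Let $|\eta|\le3\kappa^5$, with $\eta>0$ in the radius case. We parameterize the line $\Re z=\eta$, or the circle $|z|=\eta$, by $z(\zeta)=z_1(\zeta)/z_0(\zeta)$, where
\[
z_0=\tfrac12(\zeta+1),\quad z_1=\eta z_0+\tfrac12(\zeta-1)\quad\text{(line)};\qquad
z_0=1,\quad z_1=\eta\zeta\quad\text{(circle)}.
\]
The open unit disk is mapped bijectively onto $\Re z<\eta$ or $|z|<\eta$, which we call the \emph{inner side}. Let $F(\zeta)=z_1E-z_0A$. For $\nu>0$, define a pencil $H$ of order $N$ by the quadratic form
\begin{equation}
\label{eq:form}
h_\zeta(x,u,v)=\nu^{-2}\|Fx-z_0Bu\|^2+\|u\|^2+\|v\|^2-2\eps\Re v^*(Cx+Du)
\end{equation}
on $\C^n\times\C^m\times\C^p$. If the system conforms, then $H$ has the form required by Corollary~\ref{cor:stretch}.

\begin{lemm}
\label{lem:form}
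Let Assumption~\ref{ass} hold, let $0<\nu\le1/(72\kappa^6)$, and let $\zeta\in\T$.
\begin{enumerate}[(a)]
\item If $z(\zeta)\in\sigma_\eps(A)$, then $H(\zeta)$ is not positive definite.
\item If $\lambda_{\min}(H(\zeta))\le\nu^2$, then $z(\zeta)$ is finite and lies in $\sigma_\eps(A+\Delta_A)$ for some $\Delta_A$ with $\|\Delta_A\|\le288\kappa^{12}\nu$.
\end{enumerate}
\end{lemm}

\begin{proof}
With $y=Cx+Du$ and $r=Fx-z_0Bu$, we have
\[
h_\zeta=\nu^{-2}\|r\|^2+\|u\|^2-\eps^2\|y\|^2+\|v-\eps y\|^2.
\]
For (a), let $(zE-M(\Delta))x=0$ with $x\ne0$ and $\|\Delta\|\le\eps$. Take $u=\Delta(I-D\Delta)^{-1}Cx$ and $v=\eps y$. Then $r=0$ and $u=\Delta y$, so $h_\zeta\le0$.

For (b), let $(x,u,v)$ be a unit vector with $h_\zeta\le\nu^2$. Since $\eps\|y\|\le\kappa^2\|x\|+\|u\|$, we obtain
\[
\|r\|\le2\kappa^2\nu,\qquad\|u\|\le\eps\|y\|+\nu,\qquad\|v\|\le2\eps\|y\|+\nu .
\]
The middle inequality provides a $\Delta$ with $\|\Delta\|\le\eps$ and $\|u-\Delta y\|\le\nu$. Hence
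\[
u=(I-\Delta D)^{-1}\Delta Cx+e,\qquad\|e\|\le\kappa\nu .
\]
It follows that $\|u\|\le\kappa^3\|x\|+\kappa\nu$ and $\|v\|\le4\kappa^3\|x\|+3\kappa\nu$. Thus $1\le6\kappa^3\|x\|+4\kappa\nu$, and $\|x\|\ge1/(12\kappa^3)$. As $|z_0|\le1$,
\begin{equation}
\label{eq:res}
\|(z_1E-z_0M(\Delta))x\|=\|r+z_0Be\|\le3\kappa^2\nu\le36\kappa^5\nu\|x\|.
\end{equation}
For the line, $z_1E-z_0M(\Delta)=(z_0-1)E+z_0(\eta E-M(\Delta))$, so \eqref{eq:res} implies
\[
(1-|z_0|)/\kappa\le36\kappa^5\nu+|z_0|(3\kappa^6+2\kappa^4).
\]
This gives $|z_0|\ge1/(8\kappa^7)$, a bound that is trivial for the circle. Now let $\Delta_A=(zE-M(\Delta))xx^*/\|x\|^2$. Its norm is at most $288\kappa^{12}\nu$, and $z$ is an eigenvalue of $(M(\Delta)+\Delta_A,E)$.
\end{proof}

Definiteness of $H$ shows that the line or circle misses the spectral value set. To learn whether the whole set lies on the inner side, we also count eigenvalues, using the averages of log-determinants. Unlike the searches of \cite{BM19}, the resulting search does not list cross sections. It returns only the following decision.

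\begin{theo}
\label{thm:search}
Under the hypotheses of Theorem~\ref{thm:main}, for any $\eta$ as above, one can correctly report one of the following at cost $\Ot(Nw^{\beta-1})$:
\begin{itemize}
\item \textsc{below}: $f_\eps(A)<\eta$;
\item \textsc{reached}: $f_\eps(A+\Delta_A)\ge\eta$ for some $\Delta_A$ with $\|\Delta_A\|\le\delta/2$.
\end{itemize}
\end{theo}

\begin{proof}
Take $\nu=\delta/(600\kappa^{12})$ and apply Corollary~\ref{cor:stretch} to $H-\frac23\nu^2I$ with $\mu=\nu^2/3$. If the test rejects, then $\lambda_{\min}(H(\zeta))<\nu^2$ for some $\zeta$, and \textsc{reached} holds by Lemma~\ref{lem:form}(b).

Otherwise $H\succ\nu^2/3$, and the curve misses $\sigma_\eps(A)$ by Lemma~\ref{lem:form}(a). Setting $u=0$ and $v=0$ in \eqref{eq:form} shows that $\sigma_{\min}(F)\ge\nu^2/2$ on $\T$. The coefficient of $\zeta$ in $F$ has norm at most $3\kappa^6$. Hence $\sigma_{\min}(F(\zeta))\ge\nu^2/4$ for $1\le|\zeta|\le\varrho\coloneqq1+\nu^2/(12\kappa^6)$. By Jensen's formula,
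\[
\mean{\log\det F(\varrho\zeta)^*F(\varrho\zeta)}-\mean{\log\det F(\zeta)^*F(\zeta)}=2n_0\log\varrho,
\]
where $n_0$ counts the zeros of $\det F$ in the unit disk. This is the number of eigenvalues of $(A,E)$ on the inner side. Both pencils on the left are bounded below by $\nu^4/16$. After padding $F$ with an identity block, Corollary~\ref{cor:stretch} computes each average within $\frac14\log\varrho$, which determines the integer $n_0$.

If $n_0<n$, then $f_\eps(A)\ge\eta$, and we report \textsc{reached}. If $n_0=n$ and $\|\Delta\|\le\eps$, the eigenvalues of $(M(s\Delta),E)$ start on the inner side and cannot cross the curve as $s$ goes from $0$ to $1$. We then report \textsc{below}.
\end{proof}

\subsection{The complete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $\eta_{\rm ub}=3\kappa^5$, and with $\eta_{\rm lb}=-3\kappa^5$ for the abscissa or $\eta_{\rm lb}=0$ for the radius. Apply Theorem~\ref{thm:search} at the midpoint. The midpoint replaces $\eta_{\rm ub}$ after \textsc{below}, and $\eta_{\rm lb}$ after \textsc{reached}. After $\bigO(\log(\kappa/\delta))$ searches we have $\eta_{\rm ub}-\eta_{\rm lb}\le\delta/(2\kappa)$, and we return $\eta=\eta_{\rm ub}$.

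At that point $f_\eps(A)<\eta$, and $f_\eps(A+\Delta_A)\ge\eta_{\rm lb}$ for some $\|\Delta_A\|\le\delta/2$. Adding $cE$ to $A+\Delta_A$ translates its spectral value set by $c$. Choose $c$ of modulus $\eta_{\rm ub}-\eta_{\rm lb}$, pointing to the right or in the direction of an outermost point. Then $\Delta_A'=\Delta_A+cE$ satisfies $\|\Delta_A'\|\le\delta$ and $f_\eps(A+\Delta_A')\ge\eta$. By continuity, $f_\eps(A+s\Delta_A')=\eta$ for some $s\in(0,1]$.
\end{proof}

\subsection{Forward errors and the $\mathcal H_\infty$ norm}

\begin{coro}
\label{cor:forward}
Under the hypotheses of Theorem~\ref{thm:main}, each of the following can be computed with absolute error at most $\delta$, at the cost stated there.
\begin{enumerate}[(a)]
\item The value $f_\eps(A)$, provided that $\|(zE-A)^{-1}\|\le\kappa$ for $\Re z>\alpha_\eps(A)$ or $|z|>\rho_\eps(A)$, respectively. For pseudospectra, this holds whenever $\kappa\ge1/\eps$.
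\item The $\mathcal H_\infty$ norm of $G$, provided that $zE-A$ is invertible with $\|(zE-A)^{-1}\|\le\kappa$ for $\Re z\ge0$ (continuous time) or $|z|\ge1$ (discrete time).
\end{enumerate}
\end{coro}

\begin{proof}
Let $\delta'\le1/(4\kappa^5)$. At a point where the resolvent bound holds, perturbing $A$ by at most $\delta'$ creates no eigenvalue and changes $G$ by at most $2\kappa^4\delta'$.

For (a), apply Theorem~\ref{thm:main} with $\delta'$. If $\eta>f_\eps(A)$, the resolvent bound holds at a rightmost or outermost point $z$ of $\sigma_\eps(A+\Delta_A)$. By \eqref{eq:svs}, $\eps\|G(z)\|\ge1-2\kappa^5\delta'$. Hence $\eta\le f_{\eps e^s}(A)$ with $s=4\kappa^5\delta'$.

The function $s\mapsto f_{\eps e^s}(A)$ is convex. Indeed, Vesentini's theorem \cite{Ves68} states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $\lambda\mapsto E^{-1}M(\lambda\Delta)$ and to its exponential, it shows that the spectral radius and abscissa are subharmonic in $\lambda$. Their maxima over $|\lambda|\le e^s$ are convex in $s$, and so is the supremum over $\|\Delta\|\le\eps$. For $s\le s_0=\log(1+1/(2\kappa))$, Assumption~\ref{ass} holds for $\eps e^s$ with $2\kappa$ in place of $\kappa$, so $|f_{\eps e^s}(A)|\le64\kappa^5$. Therefore $0\le\eta-f_\eps(A)\le128\kappa^5s/s_0$, and $\delta'=\delta\kappa^{-\bigO(1)}$ suffices.

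For (b), the norm lies in $[\|D\|,\kappa^3+\kappa]$. First find $\gamma_0\in[\|D\|+\delta/4,\|D\|+\delta/2]$ by bisection, applying Theorem~\ref{thm:sweep} to the constant pencil $\left[\begin{smallmatrix}\gamma I&D^*\\D&\gamma I\end{smallmatrix}\right]$. For $\gamma\ge\gamma_0$, the value $\eps=1/\gamma$ satisfies Assumption~\ref{ass} with a bound $\bigO(\kappa/\delta)$. Apply Theorem~\ref{thm:search} with $\delta'=\delta/(8\kappa^5)$, at $\eta=0$ for the line or $\eta=1$ for the circle. The report \textsc{below} implies $\|G\|_{\mathcal H_\infty}\le\gamma$, and \textsc{reached} implies $\|G\|_{\mathcal H_\infty}\ge\gamma-\delta/4$. Bisection on $\gamma$ completes the proof.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Triangle detection was used in \cite{MNS18} to show that accurate spectral sums are expensive. The mechanism here is different: each frequency asks a separate question about the graph, and a global method has to answer all of them.

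\subsection{Encoding cliques in resonances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v\ge2$, and let $h=2^{-c\lceil\log_2v\rceil}$ for a sufficiently large absolute integer $c$. We write $\approx$ for equality up to $v^{\bigO(1)}h$, where the exponent does not depend on $c$. For real $\xi$ and $\gamma>0$, the scalar equation $\dot x=(\ii\xi-\gamma)x+\gamma u$ has transfer function $\phi_{\xi,\gamma}(z)=\gamma/(z+\gamma-\ii\xi)$. Its modulus is at most one for $\Re z\ge0$, and for real $y$,
\begin{equation}
\label{eq:reson}
|\phi_{\xi,\gamma}(\ii y)|\le\frac\gamma{|y-\xi|},\qquad|1-\phi_{\xi,\gamma}(\ii y)|\le\frac{|y-\xi|}\gamma .
\end{equation}
We use $g=\phi_{0,1/h}$ as a wire, since $g(\ii y)\approx1$ for $|y|\le v^{\bigO(1)}$. The states below are connected without cycles, so $A$ is triangular. In both constructions we will show that
\begin{equation}
\label{eq:gap}
\max_y|G(\ii y)|\ge1\ \text{ if the clique exists},\qquad\max_y|G(\ii y)|\le\tfrac14\ \text{ otherwise}.
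\end{equation}

\emph{Triangles.} Divide the vertices into $\lceil v/w\rceil$ groups of size at most $w$. For each triple of groups, not necessarily distinct, let $T$ be the adjacency matrix of the subgraph induced on their union. Give each vertex $j$ of this subgraph a positive integer frequency $\xi_j=\bigO(v^3)$, with no frequency repeated within or between triples. Let $r$ be the vector with entries $\phi_{\xi_j,h}$. Four layers of states,
\[
x_1=ru,\qquad x_2=gTx_1,\qquad x_3=gTx_2,\qquad x_4=\diag(r)Tx_3,
\]
with the sum of the entries of $x_4$ as output, realize $g^2r^{\mathsf T}T^3r$. Let $G$ be the sum of these functions over all triples. The order and block structure are as stated.

At any $y$, all but at most one of the functions $\phi_{\xi_j,h}$ have modulus at most $2h$. So $G(\ii y)\approx g^2\phi_{\xi_j,h}^2(T^3)_{jj}$, where $\xi_j$ is a nearest frequency and $T$ belongs to its triple. Since $(T^3)_{jj}$ is twice the number of triangles through $j$ in that subgraph, \eqref{eq:gap} follows.

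\emph{Cliques of size four.} Now let $T$ be the adjacency matrix of the whole graph. We use two scales of frequencies. For $1\le i,j,k\le v$, set
\[
\xi_{ij}=i+jh^2,\qquad r_j=\sum_iT_{ij}\phi_{\xi_{ij},h^3},\qquad\Phi_{kk}=\sum_iT_{ik}\phi_{i,h},
\]
with $\Phi$ diagonal, and let $G_0=r^{\mathsf T}T\Phi T\Phi Tr$. If $y$ is at distance at least $h^2/2$ from every $\xi_{ij}$, then $r\approx0$ and so $G_0(\ii y)\approx0$. If $|y-\xi_{ij}|<h^2/2$, then \eqref{eq:reson} gives $r\approx T_{ij}\phi_{\xi_{ij},h^3}e_j$ and $\Phi_{kk}\approx T_{ik}$. Hence
\begin{equation}
\label{eq:four}
G_0(\ii y)\approx\phi_{\xi_{ij},h^3}(\ii y)^2\sum_{k,l}T_{ij}T_{jk}T_{ik}T_{kl}T_{il}T_{lj}.
\end{equation}
For $i\ne j$ the sum is twice the number of $4$-cliques containing $i$ and $j$, and for $i=j$ it is zero.

It remains to place this system on a grid. A \emph{cell} receives signals $a$ and $b$ from adjacent cells, with missing signals set to zero. It has two wire states
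\[
a'=ga,\qquad b'=g(b+\varphi a).
\]
Here $\varphi$ is $0$, $1$, or one of the functions $\phi_{\xi,\gamma}$; the last case takes a third state. A $v\times v$ block of cells can be wired in two ways. If both signals travel along the rows, then, apart from powers of $g$, the block multiplies each entering $a$-signal by the sum of the $\varphi$ in its row. If $a$ travels along the rows and $b$ along the columns, the block multiplies the vector of entering signals by any chosen zero--one matrix. Rows and columns may be interchanged.

Chain nine blocks, feeding the outgoing $b$-signals of each to the next as $a$-signals. The first block copies the input to $v$ lines. The next seven apply $\diag(r)$, $T$, $\Phi$, $T$, $\Phi$, $T$, $\diag(r)$, and the last sums its inputs. Arrange the blocks in a staircase in which all signals move right or down. It fits in a grid of side $9v$. Every path from the input to the output visits the same number $k_0=\bigO(v)$ of cells, so $G=g^{k_0}G_0$. Now \eqref{eq:four} gives \eqref{eq:gap}.

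\emph{From the gap to the abscissa and radius.} If the clique exists, then $\alpha_1(A)\ge0$ by \eqref{eq:svs}, so $\eta\ge0$. Suppose that it does not. Since $A$ is stable, $|G|\le1/4$ for $\Re z\ge0$. In either construction, two states are joined by at most $v^{\bigO(1)}$ paths; on the grid, this is because a path changes from $a$ to $b$ at most once per block. Each path has gain at most one in modulus, and each diagonal entry of $A$ has real part at most $-h^3$. Thus $\|(zI-A)^{-1}\|\le v^{\bigO(1)}$ for $\Re z\ge0$.

Consequently there is a $\delta_0=v^{-\bigO(1)}$ such that every perturbation of $A$ of norm at most $2\delta_0$ keeps it stable and keeps $|G|\le1/2$ for $\Re z\ge0$. Applying this to $\Delta_A+\delta_0I$ shows that $\alpha_1(A+\Delta_A)<-\delta_0$ whenever $\|\Delta_A\|\le\delta_0$. With $\delta=\delta_0$, any $\eta$ satisfying \eqref{eq:goal} is therefore negative.

For the radius, let $\Lambda=v^{\bigO(1)}$ bound the moduli of the points in all these perturbed sets, and let $s=\delta_0/\Lambda^2$. Replacing $(A,B)$ by $(I+sA,sB)$ maps each point $z$ to $1+sz$. This has modulus at least one if $\Re z\ge0$, and less than one if $\Re z\le-\delta_0$ and $|z|\le\Lambda$. With $\delta=s\delta_0$, the clique exists if and only if $\eta\ge1$.
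\end{proof}

\subsection{Consequences}

\begin{coro}
Let $c\ge1$. If \eqref{eq:goal} can be solved at cost $\Ot(Nw^c)$ for all systems in Theorem~\ref{thm:main}, then triangles can be detected in time $\Ot(v^{1+c})$. If it can be solved at cost $\Ot(N^c)$ for systems on two-dimensional grids with at most three states per point, then $4$-cliques can be detected in time $\Ot(v^{2c})$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:lower}(a) with $w=v$, and Theorem~\ref{thm:lower}(b).
\end{proof}

The best exponent known to us for triangle detection is $\omega$ \cite{IR78}. Unless it can be lowered, the exponent of $w$ in Theorem~\ref{thm:main} is optimal, up to the arbitrarily small gap between $\beta$ and $\omega$.

On two-dimensional grids, Theorem~\ref{thm:main} gives $\Ot(N^{(\beta+1)/2})$, which corresponds to $\Ot(v^{\beta+1})$ for $4$-cliques. The best bound known to us for that problem is the cost of multiplying a $v\times v$ matrix by a $v\times v^2$ matrix \cite{EG04}, which lies between $v^3$ and $v^{\omega+1+o(1)}$. In contrast, one nested dissection factorization costs $\bigO(N^{\beta/2})$ arithmetic operations. A global method with that cost, up to logarithmic factors, would detect $4$-cliques in time $\Ot(v^\beta)$.

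\section{Conclusion}
\label{sec:end}

For systems with small separators, a global guarantee for the spectral value set abscissa and radius does not require a large Hamiltonian or symplectic eigenvalue problem. Given a balanced dissection of width $w$, both quantities can be computed with a small backward error in $\Ot(Nw^{\beta-1})$ bit operations, which is nearly linear when $w$ is bounded. On the other hand, cheap evaluations of the transfer function do not by themselves make the global problem cheap, unless cliques can be detected faster than is now known. It remains to close the gap between the two exponents for grids, and to find out how much of the worst-case precision can be dispensed with in an implementation.

\appendix

\section{Proofs of Lemma~\ref{lem:matrix}, Lemma~\ref{lem:arc}(b), and Corollary~\ref{cor:stretch}}
\label{apdx}

\subsection{Proof of Lemma~\ref{lem:matrix}}
\label{apdx:matrix}

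The tools are those of spectral divide and conquer \cite{DDH07,BGKS23,Sha24}. We include the argument because we need a deterministic version.

\begin{proof}
Let $p_k$ be the $k$th iterate of $x\mapsto(3x-x^3)/2$. It is odd and increasing on $[-1,1]$. On $[s,1]$ it is within $2^{-b}$ of $1$ after $k=\bigO(\log(2b/s))$ steps. The Newton--Schulz iteration $Y\mapsto Y(3I-Y^*Y)/2$ applies this map to the singular values. It therefore computes the polar factor of a matrix with singular values in $[s,1]$, and in particular the sign of a Hermitian one. Each step magnifies errors by at most a constant.

For (c), we first find a gap in the spectrum. Choose $k$ so that $p_k>3/4$ on $[\gamma/(200R),1]$. The function $t\mapsto\operatorname{tr}p_k((W-tI)/2)$ is nonincreasing, and drops by at most $2R$ over $[\gamma/2,\gamma]$. Bisect this interval $\lceil\log_2(8R)\rceil$ times, each time keeping the half with the smaller computed drop. With values computed within $1/100$, the final interval has drop at most $1/2$, and its length is at least $\gamma/(32R)$. An eigenvalue in its middle third would alone cause a drop above $1$. So its midpoint $t$ is at distance at least $\gamma/(192R)$ from the spectrum, and we can compute the projector $\Pi=(I+\operatorname{sign}(W-tI))/2$.

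We now find an orthonormal basis of $\ran\Pi$; the case $R=1$ is trivial. Split the columns of $\Pi$ into halves $Y_1,Y_2$. Apply (c) recursively to $Y_1^*Y_1$ with $\gamma=1/4$, obtaining a matrix $V_1$ within $0.01$ of the specified isometry. The singular values of $Y_1V_1$ lie in $[1/3,2]$. Its polar factor $U_1$ can therefore be computed to any accuracy, and $\|(I-U_1U_1^*)Y_1\|\le0.51$. Repeat this with $(I-U_1U_1^*)Y_2$ to obtain $U_2$.

The matrix $U=[U_1,U_2]$ is an isometry into $\ran\Pi$. The projector $\Pi-UU^*=(I-UU^*)[Y_1,Y_2]$ has norm at most $0.51\sqrt2<1$, so it is zero. The procedure makes two calls of half the order and $\Ot(1)$ matrix products. Each level of recursion adds logarithmically many bits to the required precision. The total cost is $\Ot(R^\beta)$.

For (a), accept if the isometry from (c) is square. For (b), truncate the product $W^{-1}=\prod_{j\ge0}(I+(I-W)^{2^j})$ after $\bigO(\log(2b/\gamma))$ factors. Compute $\log\det W$ recursively from a leading block of half the order and its Schur complement. Both lie between $\gamma$ and $1$, so each of the $\bigO(\log R)$ levels loses logarithmically many bits.
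\end{proof}

\subsection{Proof of Lemma~\ref{lem:arc}(b)}
\label{apdx:integral}

\begin{proof}
It suffices to integrate $\log\det Q$, since the same computation for $K=I$ removes the factor $1+a^2y^2$. Let $Z$ be given by \eqref{eq:unfold}, so that $\mu/2\preceq Z\preceq2$. Put $u=\sin^2(\psi/2)$ and $\chi=a^2/(1+a^2)\le1/2$. From $d\theta=2a\,dy/(1+a^2y^2)$ and $\det Z=\det Q(y)\det Q(-y)$, we get
\[
\int_J\log\det Q\,d\theta=\frac{\pi a}{1+a^2}\Big\langle\frac{\sqrt u}{1-\chi u}\log\det Z\Big\rangle .
\]
We approximate the weight by Poisson kernels, using a standard rational approximation of the square root in the tradition of \cite{New64}. For a positive integer $k$, uniformly in $u\in[0,1]$,
\[
\sqrt u=\frac2\pi\int_{-\infty}^\infty\frac{ue^s\,ds}{1+e^{2s}u}
=\frac2{\pi k}\sum_{|j|\le k^2}\frac{ue^{j/k}}{1+e^{2j/k}u}+\bigO(e^{-k}).
\]
Indeed, the integrand is $\frac12\sqrt u\operatorname{sech}(s+\frac12\log u)$. Poisson summation bounds the error of the infinite trapezoidal sum by $\bigO(e^{-\pi^2k})$, and the tails are $\bigO(e^{-k})$ because the integrand is at most $e^{-|s|}$. Moreover,
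\[
\frac u{(1+\gamma u)(1-\chi u)}=\frac1{\gamma+\chi}\Big(\frac1{1-\chi u}-\frac1{1+\gamma u}\Big).
\]
Take $k=\bigO(b+\log(R/\mu))$. It remains to compute $\bigO(k^2)$ averages $\mean{(1+\gamma u)^{-1}\log\det Z}$ with $-1/2\le\gamma\le e^{2k}$, each to $\bigO(k)$ bits.

Define $r\in(-1,1)$ by $(1+r)/(1-r)=\sqrt{1+\gamma}$. Then $\sqrt{1+\gamma}/(1+\gamma u)$ is the Poisson kernel $(1-r^2)/|e^{\ii\psi}-r|^2$. A M\"obius substitution and the identity $\mean{\log|1+r\zeta|}=0$ give
\[
\Big\langle\frac{\sqrt{1+\gamma}}{1+\gamma u}\log\det Z\Big\rangle=\mean{\log\det Z_r},\qquad
Z_r(\zeta)\coloneqq|1+r\zeta|^2Z\Big(\frac{\zeta+r}{1+r\zeta}\Big).
\]
The function $Z_r$ is a pencil, because $|1+r\zeta|^2(\zeta+r)/(1+r\zeta)=\zeta+2r+r^2\bar\zeta$. It satisfies $e^{-\bigO(k)}\mu\preceq Z_r\preceq8$, so Lemma~\ref{lem:circle} applies at cost $\Ot(R^\beta)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stretch}}
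\label{apdx:stretch}

\begin{proof}
Consider a row $i\in\cS_t$, and let $k_i\le3N\ell$ be the number of nodes in the subtree of $t$. Write $(Fx)_i=\sum_sF_{is}x$, summed over this subtree. Here $F_{is}$ retains the columns $\cS_s$ of the row, and $F_{it}$ also retains the columns $\cB_t$. Introduce an unknown $a_{is}$ for each $s\ne t$ in the subtree, put $a_{it}=0$, and define
\[
r_{is}=F_{is}x-a_{is}+\sum_{c\text{ child of }s}a_{ic}.
\]
For $s\ne t$, summing over the subtree of $s$ gives $a_{is}=\sum_{s'}(F_{is'}x-r_{is'})$. As the new unknowns vary, the $r_{is}$ therefore take all values subject to $\sum_sr_{is}=(Fx)_i$. Hence the minimum of $k_i\sum_s|r_{is}|^2$ is $|(Fx)_i|^2$.

Let $\widehat H$ be the pencil with quadratic form $x^*Px+\sum_ik_i\sum_s|r_{is}|^2$, and assign $a_{is}$ to the parent of $s$. Each $r_{is}$ involves only unknowns at $s$ and its ancestors. Thus $\widehat H$ conforms to a dissection of width at most $3w\ell$, and by \eqref{eq:tree} its order is $\bigO(N\ell^2)$. It is formed with $\bigO(1)$ products of order $\bigO(w\ell)$ per node.

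The block $H_a$ of the new unknowns is constant. The formula for $a_{is}$ with $x=0$ gives $\sum_s|a_{is}|^2\le k_i^2\sum_s|r_{is}|^2$, so $H_a\succeq1/(3N\ell)$. The Schur complement of $H_a$ in $\widehat H$ is $H$. Hence
\[
\widehat H=S^*(H\oplus H_a)S
\]
for a unit block triangular $S$. There is a known $\Lambda'=(N(1+\Lambda))^{\bigO(1)}\ge1$ that bounds $\|\widehat H\|$, $\|H_a^{-1}\|$ and $\|S^{-1}\|^2$. It follows that $H\succeq\mu$ implies $\widehat H\succeq\mu/\Lambda'^2$, and that $\widehat H\succ-\mu/\Lambda'$ implies $H\succ-\mu$.

Apply Theorem~\ref{thm:sweep} to $\widehat H/\Lambda'$ with tolerance $\mu/(2\Lambda'^3)$. This gives the required test. Applying it also to $(I\oplus H_a)/\Lambda'$ and subtracting the two outputs gives $\mean{\log\det H}$ within $\mu$.
\end{proof}

\end{document}
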